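# A Four-Thirds Law for Linearized Kernel Clustering with a Cost Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel K-means is often run on a rank-$r$ approximation of the kernel matrix, and the standard bounds on the resulting loss are linear in the approximation error. We determine how far they can be improved when the $K$-th cluster lowers the optimal cost by at least $g$. If the error has singular values $\sigma_j$, then a list of $n^{O(Kr)}$ partitions computed from the approximation contains one that loses at most $12\sum_{j\le K}\sigma_j\min\{1,(K\sigma_j/g)^{1/3}\}$. For every $r\ge K\ge2$ and all prescribed bounds on the $\sigma_j$ not exceeding $g$, we construct examples that match this up to an absolute constant, even for exact eigenvalue truncation and exponentially long lists. We then allow a Gaussian sketch and $p$ further passes of matrix-vector products. For small $\sigma_1/g$, with all parameters except $n$ fixed, the optimal exponent of the spectral error is $2-2/3^{p+1}$. Polylogarithmically many products attain it, and $o(n)$ products cannot improve it.

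## 1. Introduction

The usual way to avoid storing an $n\times n$ kernel matrix $\mathbf K$ is to *linearize* it. One computes $\widehat{\mathbf K}=\mathbf Y^T\mathbf Y$ with $\mathbf Y\in\mathbb R^{r\times n}$ and clusters the columns of $\mathbf Y$. Let $\mathbf E=\mathbf K-\widehat{\mathbf K}$. Pourkamali-Anaraki and Becker [1] proved that an optimal partition for $\widehat{\mathbf K}$ exceeds the true optimum by at most $2\|\mathbf E\|_*$, and by at most $\operatorname{tr}(\mathbf E)$ for the best rank-$r$ approximation. They also noted that the general bound is tight up to a constant.

A simple tie already forces a linear loss. Take two clusters, $\mathbf Y=(-3,-2,0,2,3)$ and $\mathbf E=\mathbf z\mathbf z^T$, where $\mathbf z$ is a small multiple of $(0,0,-1,3,-2)$ or of its reversal. The matrix $\widehat{\mathbf K}$ has two optimal partitions, and the wrong one loses $\frac5{84}\|\mathbf E\|_*$. However, both partitions are visible in $\widehat{\mathbf K}$, and comparing their true costs repairs the damage.

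This paper asks how much of the loss cannot be repaired. Suppose that the $K$-th cluster lowers the optimal cost by at least $g>0$, and put
$$\psi(x)=x\min\{1,(Kx/g)^{1/3}\}.$$
We show that the best partition in a list computed from $\widehat{\mathbf K}$ loses $O(\sum_{j\le K}\psi(\sigma_j))$, where the $\sigma_j$ are the singular values of $\mathbf E$ (Theorem 1). Our main example shows that this is sharp in $K$, in $g$ and in the whole error spectrum, provided that $r\ge K$ and the error bounds do not exceed $g$ (Theorem 2). A second example gives the exact exponent when more passes over $\mathbf K$ are allowed (Table 1).

**Table 1.** Optimal exponent $x$ in the loss $g(\|\mathbf E\|_2/g)^x$, for fixed $K$ and small $\|\mathbf E\|_2/g$. The last three rows use the model of Section 5.

| Resources | Exponent |
|---|---|
| One partition computed from $\widehat{\mathbf K}$, as in [1] | $1$ |
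| Best of a list computed from $\widehat{\mathbf K}$ | $4/3$ |
| $\widehat{\mathbf K}$ and a Gaussian sketch | $4/3$ |
| One further pass | $16/9$ |
| $p$ further passes | $2-2/3^{p+1}$ |

### 1.1 Notation

Vectors and matrices are bold, while the italic $K\ge2$ is the number of clusters. The spectral, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The singular values of $\mathbf E$ are $\sigma_1\ge\sigma_2\ge\cdots$, and $\mathbf 1_Q$ is the indicator vector of a set $Q$. Any positive semidefinite matrix counts as a kernel matrix.

## 2. Preliminaries

### 2.1 Kernel K-means and the Cost Gap

Write $[\mathbf K]_{ij}=\langle\boldsymbol\phi_i,\boldsymbol\phi_j\rangle$. The cost of a cluster $Q$ is the sum of squared distances to its centroid. For any vector $\mathbf o$,
$$\operatorname{cost}(Q)=\sum_{i\in Q}\|\boldsymbol\phi_i-\mathbf o\|^2-\frac{\|\sum_{i\in Q}(\boldsymbol\phi_i-\mathbf o)\|^2}{|Q|}=\frac1{|Q|}\sum_{\{i,j\}\subseteq Q}\|\boldsymbol\phi_i-\boldsymbol\phi_j\|^2.\tag{1}$$
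A partition $\mathcal V$ has total cost $\mathcal L(\mathcal V)=\operatorname{tr}\mathbf K-\operatorname{tr}(\mathbf P_{\mathcal V}\mathbf K)$, where $\mathbf P_{\mathcal V}$ projects onto the span of its cluster indicators. Let $\mathcal L_K^*$ be the least cost with at most $K$ clusters. The *loss* of such a partition is $\mathcal L(\mathcal V)-\mathcal L_K^*$. The *gap* is $\mathcal L^*_{K-1}-\mathcal L^*_K$, and we assume throughout that it is at least $g>0$. The optimum need not be unique.

Fix an optimal partition $\mathcal S=\{S_1,\dots,S_K\}$ with sizes $n_a$ and centroids $\boldsymbol\mu_a$, and let $\mathbf s_a=\mathbf 1_{S_a}/n_a$. Optimality prevents many points from lying near a boundary.

**Lemma 1.** *Let $T\subseteq S_a$ have $t$ elements, let $b\ne a$, and put $M=\sum_{i\in T}(\|\boldsymbol\phi_i-\boldsymbol\mu_b\|^2-\|\boldsymbol\phi_i-\boldsymbol\mu_a\|^2)$. Then*
$$M\ge\frac{g\,t^2}{4n_a^2}\qquad\text{and}\qquad M\ge\frac{g\,t^2}{4n_b(n_b+t)}.$$

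*Proof.* Let $d_a,d_b$ be the distances from the centroid of $T$ to $\boldsymbol\mu_a,\boldsymbol\mu_b$, so that $M=t(d_b^2-d_a^2)$. Moving $T$ to $S_b$ cannot lower the cost. By (1),
$$M\ge\frac{t^2d_a^2}{n_a-t}+\frac{t^2d_b^2}{n_b+t}.$$
If $t=n_a$, then $d_a=0$ and the first term is absent. It follows that $t^2d_b^2\le(n_b+t)M$ and $t^2d_b^2=tM+t^2d_a^2\le n_aM$.

Since $M\ge0$, we have $d_b\ge\|\boldsymbol\mu_a-\boldsymbol\mu_b\|/2$. Merging $S_a$ and $S_b$ shows that $g\le\min\{n_a,n_b\}\|\boldsymbol\mu_a-\boldsymbol\mu_b\|^2$. Both bounds follow. ∎

### 2.2 Selecting from a List

A list can be scored without revisiting $\mathbf K$. For a standard Gaussian vector $\boldsymbol\omega$, the usual trace estimator $\boldsymbol\omega^T\mathbf P_{\mathcal V}\mathbf E\boldsymbol\omega$ has mean $\operatorname{tr}(\mathbf P_{\mathcal V}\mathbf E)$ and variance at most $2K\sigma_1^2$. Consider $L$ candidates chosen independently of a Gaussian matrix $\boldsymbol\Omega$ with $O((1+K\sigma_1^2/\Delta^2)\log 2L)$ columns. Taking medians of means, the sketch $\mathbf K\boldsymbol\Omega$ identifies a candidate within $\Delta$ of the best with probability $0.9$. This sketch can be collected in the pass that builds $\widehat{\mathbf K}$.

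### 2.3 Prior Work on the Accuracy of Linearization

Cohen et al. [2] control the loss by the sum of the top $K$ singular values of the error. They show that truncation at rank $\lceil K/\epsilon\rceil$ gives a $(1+\epsilon)$-approximation. Musco and Musco [3] and Wang, Gittens and Mahoney [4] obtain corresponding guarantees for Nyström approximations. These analyses are linear in the error. Fernández, Woodruff and Yasuda [5] prove an $\Omega(nK/\epsilon)$ lower bound for a different resource, the number of kernel entries read.

Gap assumptions go back to [6, 7], lists of candidate solutions are studied in [8], and spectral projection followed by Lloyd steps is analyzed in [9, 10]. Lemma 1 is a variant of a necessary condition for optimality due to Levrard [11, Prop. 4]; see also [12] for single-point moves. Our first example borrows the encoding of edges as sums of basis vectors from [13], and certifies optimality by prices, as in facility-location duality [14]. The information argument for our second example is in the spirit of Simchowitz, El Alaoui and Recht [15]. To our knowledge, the exponents above $1$ in Table 1 are new, as both upper and lower bounds.

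## 3. Linearized Kernel K-means with a List

We now define the list. For centers $\mathbf c_1,\dots,\mathbf c_K\in\mathbb R^r$ and positive cluster sizes summing to $n$, minimize $\sum_a\sum_{i\in V_a}\|\mathbf y_i-\mathbf c_a\|^2$ over partitions with those sizes, and keep the lexicographically first minimizer. Let $\mathcal C(\mathbf Y)$ consist of all partitions obtained in this way.

By duality for the transportation problem, there are offsets $b_a$ with the following property. The minimizers are exactly the partitions of the given sizes that send each $i$ to a maximizer of $\langle\mathbf y_i,\mathbf c_a\rangle+b_a$. They are therefore determined by the sizes and by the signs of at most $nK^2$ linear forms in $K(r+1)$ variables. Hence $|\mathcal C(\mathbf Y)|\le n^{O(Kr)}$.

**Theorem 1.** *If $\mathbf K$ has gap at least $g$ and $\widehat{\mathbf K}=\mathbf Y^T\mathbf Y$ is any approximation, then some partition in $\mathcal C(\mathbf Y)$ has loss at most $12\sum_{j\le K}\psi(\sigma_j)$.*

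*Proof.* Let $\mathcal V$ be the member with centers $\mathbf Y\mathbf s_a$ and sizes $n_a$. Since $\mathcal V$ and $\mathcal S$ have the same sizes, the loss is at most
$$M:=\sum_a\sum_{i\in V_a}\|\boldsymbol\phi_i-\boldsymbol\mu_a\|^2-\mathcal L_K^*=2\sum_a(\mathbf 1_{S_a\setminus V_a}-\mathbf 1_{V_a\setminus S_a})^T\mathbf K\mathbf s_a.$$
By the choice of $\mathcal V$, the last expression is nonpositive when $\mathbf K$ is replaced by $\widehat{\mathbf K}$. So replacing $\mathbf K$ by $\mathbf E$ gives an upper bound on $M$.

Put $u_a=|S_a\setminus V_a|/n_a=|V_a\setminus S_a|/n_a\le1$, and number the clusters so that $u_1\ge\dots\ge u_K$. By disjointness of supports, the matrices $\sum_a\mathbf s_a\mathbf 1_{S_a\setminus V_a}^T$ and $\sum_a\mathbf s_a\mathbf 1_{V_a\setminus S_a}^T$ both have singular values $\sqrt{u_a}$. Von Neumann's trace inequality gives
$$M\le4\sum_a\sigma_a\sqrt{u_a}.$$
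On the other hand, Lemma 1 for the sets $S_a\cap V_b$, followed by Cauchy–Schwarz over $b$, gives $M\ge\frac g{4K}\sum_au_a^2$. Therefore
$$M=2M-M\le\sum_a\Big(8\sigma_a\sqrt{u_a}-\frac g{4K}u_a^2\Big).$$
Each summand is at most $8\sigma_a$. Maximizing over all $u_a\ge0$ shows that it is also at most $12\sigma_a(K\sigma_a/g)^{1/3}$. ∎

In terms of the trace norm used in [1], the loss is at most
$$12\,\|\mathbf E\|_*\min\{1,(K\|\mathbf E\|_*/g)^{1/3}\}.\tag{2}$$

## 4. The Proposed Example

To match Theorem 1, we place groups of points exactly between two clusters. The discarded eigenvectors alone decide where each of these points belongs. The groups meeting at a cluster pull its centroid in nearly orthogonal directions, which produces the factor $K$ in $\psi$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $r\ge K\ge2$ and $g\ge\lambda_1\ge\dots\ge\lambda_K>0$. For some $c'>0$ depending on these parameters, and for infinitely many $n$, there are a fixed matrix $\widehat{\mathbf K}$ and a random kernel matrix $\mathbf K$ such that:*

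1. *$\mathbf K$ always has gap at least $g$, and $\widehat{\mathbf K}$ is its unique best rank-$r$ approximation;*
2. *$\mathbf E$ has rank at most $K$, and $\sigma_j\le\lambda_j$ for $j\le K$;*
3. *for any fixed list of at most $e^{c'n}$ partitions, with probability at least $1-e^{-c'n}$ every member has loss at least $c\sum_{j\le K}\psi(\lambda_j)$.*

We describe data by points with rational masses. A point $\mathbf x$ of mass $w$ stands for $wN$ samples with feature vector $\mathbf x/\sqrt N$, where $N$ is a large common denominator. Sums are then weighted by mass, and $|Q|$ is the mass of $Q$. Identity (1) remains valid, and the nonzero eigenvalues of $\mathbf K$ are those of $\sum\mathbf x\mathbf x^T$.

*Proof.* Rescale so that $g=1$. Decrease the $\lambda_a$ slightly, keeping their order, so that each $(K\lambda_a)^{1/3}$ is rational. This affects only $c$.

**Construction.** For $K\ge3$, let $k=\lfloor K/3\rfloor$ and $\ell=K-2k$. For $K=2$, let $k=\ell=1$. In both cases $k\ge K/5$ and $K/3\le\ell\le K$. For $a\le k$, define
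$$\theta_a=10^{-3}\min\{1,(K\lambda_a)^{1/3}\},\qquad w_a=100\max\{1,K\lambda_a\},\qquad t_a=\theta_a^2w_a/\ell,$$
$$\beta_a=\sqrt{24\theta_a/\ell},\qquad\zeta_a=\theta_a\beta_a,\qquad m_a=\beta_a\zeta_a=24t_a/w_a.$$
Since $\lambda_a\le1$ and $\theta_a^3w_a=10^{-7}K\lambda_a$, we have
$$t_a\le10^{-3},\quad\ell\beta_a^2\le0.024,\quad2w_a\zeta_a^2+\ell t_a\beta_a^2\le\frac{\lambda_a}{100},\quad\ell t_am_a\ge10^{-9}\psi(\lambda_a).\tag{3}$$

Take orthonormal vectors $\mathbf e_a,\mathbf z_a$ for $a\le k$ and $\mathbf f_b$ for $b\le\ell$. Let the integer $W$ be sufficiently large in terms of $K$, $r$ and the $\lambda_a$. The data consist of:

- a *hub* of mass $w_a$ at $\mathbf e_a+\zeta_a\mathbf z_a$, for each $a$;
- a *mirror* of mass $w_a$ at $-\mathbf e_a+\zeta_a\mathbf z_a$, for each $a$, omitted if $K=2$;
- a *leaf* of mass $W$ at $\mathbf f_b$, for each $b$;
- a *bridge* of mass $t_a$ at $\mathbf e_a+\mathbf f_b\pm\beta_a\mathbf z_a$, for each pair $(a,b)$, in which a uniformly random half of the samples get the plus sign.

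Hubs, mirrors and leaves are called *sites*. There are $K$ of them, and $\mathbf o_s$ denotes the position of site $s$. To reach rank $r$, let $D=r-k-\ell$ and $\nu=\lambda_1/10$. If $D>0$, spread the first leaf evenly over the $2D$ points obtained by moving $\pm\sqrt{D\nu/W}$ along $D$ new coordinate axes. Finally, if $K=2$, translate all data by $-\mathbf e_1$, which changes no cost.

**Spectrum.** Let $\mathbf Z$ hold the $\mathbf z$-coordinates of the samples and $\mathbf Y$ the other $r$ coordinates. Then $\mathbf Y$ does not depend on the signs, and $\mathbf E=\mathbf Z^T\mathbf Z$. The two halves of each bridge cancel in $\mathbf Y\mathbf Z^T$. Each hub cancels against its mirror, or has zero $\mathbf Y$-coordinates when $K=2$. Thus $\mathbf Y\mathbf Z^T=\mathbf 0$.

The rows of $\mathbf Z$ have disjoint supports, so (3) gives $\sigma_a\le\lambda_a/100$. This proves item 2.

The matrix $\mathbf Y\mathbf Y^T$ has eigenvalue $\nu>\sigma_1$ on the new axes. For $K\ge3$, its other eigenvalues are at least $100$. For $K=2$, its remaining block dominates $t_1[(\mathbf f_1-\mathbf e_1)(\mathbf f_1-\mathbf e_1)^T+\mathbf f_1\mathbf f_1^T]$, whose eigenvalues exceed $t_1/3$, while $\sigma_1=2t_1\beta_1^2<t_1/20$. Hence $\mathbf Y^T\mathbf Y$ is the unique best rank-$r$ approximation.

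**A bound for all partitions.** Let $\mathcal S$ have one cluster $S_s$ for each site. The plus half of bridge $(a,b)$ joins hub $a$, and the minus half joins leaf $b$. Sending a bridge point to the opposite end increases its squared distance to the site by
$$2m_a\pm\zeta_a^2\ge m_a.\tag{4}$$
For a set $Q$, let $Q_{ab}^\pm$ be the masses it takes from the two halves of bridge $(a,b)$, and put
$$R(Q)=\tfrac12\sum_{a,b}m_a\min\{Q^+_{ab},Q^-_{ab}\}.$$
We claim that every partition $\mathcal V$ with $K'$ nonempty clusters satisfies
$$\mathcal L(\mathcal V)\ge\mathcal L(\mathcal S)+K-K'+\sum_{Q\in\mathcal V}R(Q).\tag{5}$$

Write $\Gamma_s(Q)=\|\sum_{\mathbf x\in Q}(\mathbf x-\mathbf o_s)\|^2/|Q|$. Give each point a premium $\pi(\mathbf x)$, equal to $m_a/4$ on plus halves and to $W^{-1/2}\le\min_am_a/4$ on minus halves. On site $s$, let it be the constant for which
$$\pi(S_s)+\Gamma_s(S_s)=1,\tag{6}$$
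where $\pi(Q)$ is the weighted sum over $Q$. This constant is at most the reciprocal of the mass of the site. The price of $\mathbf x\in S_s$ is $\alpha(\mathbf x)=\|\mathbf x-\mathbf o_s\|^2+\pi(\mathbf x)$. By (1) and (6), the prices sum to $\mathcal L(\mathcal S)+K$. So (5) follows if
$$H(Q):=\alpha(Q)+R(Q)-\operatorname{cost}(Q)\le1\quad\text{for every set }Q.$$

Take a nonempty maximizer $Q$ of $H$, with centroid $\mathbf c$; if there is none, we are done because $H(\emptyset)=0$. Deleting a sample cannot increase $H$. Hence site points of $Q$ satisfy $\|\mathbf x-\mathbf c\|^2\le\alpha(\mathbf x)$, and bridge points satisfy $\|\mathbf x-\mathbf c\|^2\le\alpha(\mathbf x)+m_a/2\le1.03$.

If $Q$ meets site $s$, it follows that $\|\mathbf c-\mathbf o_s\|\le0.1$. Other sites are at distance at least $\sqrt2$ from $\mathbf o_s$, and bridges not ending at $s$ are at distance at least $\sqrt3$. So $Q$ contains neither. It therefore suffices to bound $H$ on the following three kinds of sets.

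*Case 1: only bridge points.* Distinct bridges have squared distance at least $2$ in the $\mathbf Y$-coordinates. By the second formula in (1), these coordinates contribute at least $|Q|-\max_at_a$ to the cost. The $\mathbf Z$-coordinates contribute at least $\sum_Q\beta_a^2-\sigma_1$.

Charge $R(Q)$ to the plus halves at rate $m_a/2$. By (4), a plus point has $\alpha(\mathbf x)+m_a/2\le1+\beta_a^2$. A minus point has $\alpha(\mathbf x)=1+\beta_a^2+W^{-1/2}$. Thus
$$H(Q)\le\max_at_a+\sigma_1+W^{-1/2}\sum_a\ell t_a\le\tfrac12.$$

*Case 2: all of site $s$, with parts of its bridges.* Charge $R(Q)$ to $Q\setminus S_s$ at rate $m_a/2$. Then (1), (4) and (6) give
$$H(Q)-1\le\Gamma_s(Q)-\Gamma_s(S_s)-\pi(S_s\setminus Q)-\tfrac14\sum_{Q\setminus S_s}m_a.\tag{7}$$
Pass from $S_s$ to $Q$ by adding and removing bridge mass continuously. With $\mathbf v=\sum_Q(\mathbf x-\mathbf o_s)$ for the current set, the derivative of $\Gamma_s$ with respect to the mass at $\mathbf x$ is
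$$\frac{2\langle\mathbf v,\mathbf x-\mathbf o_s\rangle}{|Q|}-\frac{\|\mathbf v\|^2}{|Q|^2}.$$
For a leaf this is $O(1/W)$, hence smaller than $W^{-1/2}$ in absolute value.

For hub $a$, bridge points have $\mathbf x-\mathbf o_s=\mathbf f_b+(\pm\beta_a-\zeta_a)\mathbf z_a$. Therefore $|\langle\mathbf v,\mathbf x-\mathbf o_s\rangle|\le t_a+4\beta_a^2\ell t_a\le2t_a$ and $\|\mathbf v\|^2\le2\ell t_a^2\le2w_at_a$. The derivative is at most $6t_a/w_a=m_a/4$ in absolute value.

In both situations the right side of (7) is nonpositive. For a mirror, $Q=S_s$ and $H(Q)=1$.

*Case 3: a fraction $\vartheta\in(0,1)$ of site $s$, with parts of its bridges.* Let $Q_0$ be the bridge part of $Q$, and let $Q_1$ be $Q_0$ together with the whole site. By (1), $H(Q)-\Gamma_s(Q)$ is affine in $\vartheta$. The part of $\Gamma_s(Q)$ outside the new axes has a constant numerator, so it is convex in $\vartheta$. The new axes contribute at most $\nu W\vartheta(1-\vartheta)/|Q|\le\nu(1-\vartheta)$, since the spread is centered and has second-moment matrix $\nu\mathbf I$. Consequently
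$$H(Q)\le\vartheta H(Q_1)+(1-\vartheta)(H(Q_0)+\nu)\le1.$$

This proves (5). In particular, $\mathcal S$ is optimal and the gap is at least $1$, which completes item 1.

**Random signs.** Fix a partition with at most $K$ clusters. For each cluster $Q$ and each bridge, Hoeffding's inequality for sampling without replacement gives
$$\Pr\big[\,|Q_{ab}^+-Q_{ab}^-|>t_a/(2K)\,\big]\le2e^{-t_aN/(8K^2)}.$$
If none of these events occurs, then $\sum_Q\min\{Q_{ab}^+,Q_{ab}^-\}\ge t_a/4$ for every bridge. By (3) and (5), the loss is then at least
$$\frac18\sum_{a\le k}\ell t_am_a\ge\frac{10^{-9}}{40}\sum_{j\le K}\psi(\lambda_j).$$
Since $n$ is proportional to $N$, a union bound over the list proves item 3. ∎

Taking $\lambda_1=\tau/2$ and all other $\lambda_j=\tau/(2K)$ shows that (2) is sharp up to an absolute constant under any bound $\|\mathbf E\|_*\le\tau\le g$. The two theorems also determine the rank that eigenvalue truncation needs for a relative-error guarantee.

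**Corollary 1.** *Fix $K$ and $\gamma>0$, and consider kernel matrices with gap at least $\gamma\mathcal L_K^*>0$. Let $\widehat{\mathbf K}$ be the best rank-$r$ approximation, and put $r_0=K\epsilon^{-3/4}\gamma^{-1/4}$.*

1. *If $r\ge K+7r_0$, then $\mathcal C(\mathbf Y)$ contains a $(1+\epsilon)$-approximate partition.*
2. *There is an absolute $c_0>0$ such that, for all sufficiently small $\epsilon$ and $K\le r\le c_0r_0$, no list of size $e^{o(n)}$ computed from $\widehat{\mathbf K}$ has this guarantee.*

*Proof.* The eigenvalues of $\mathbf K$ after the $K$-th sum to at most $\mathcal L_K^*$, so $\sigma_1\le\mathcal L_K^*/(r-K)$. Item 1 follows from Theorem 1 because $7^{4/3}>12$.

For item 2, use the example with $g=1$ and every $\lambda_j$ equal to $\lambda=1/(\gamma c_0r_0)$. Its optimal cost is at most $r\lambda/10+2\sum_a\ell t_a$. The second term tends to zero with $\epsilon$, so eventually $\mathcal L_K^*\le1/\gamma$ and the gap condition holds. The loss is at least $c(K\lambda)^{4/3}=c\,c_0^{-4/3}\epsilon/\gamma$, which exceeds $\epsilon\mathcal L_K^*$ when $c_0<c^{3/4}$. ∎

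## 5. Further Passes over the Kernel Matrix

The previous example could be solved by another look at $\mathbf K$, so we now allow this. A *$p$-pass method* receives $\mathbf Y$, the gap bound $g$, a bound $\lambda\ge\|\mathbf E\|_2$, and a sketch $(\boldsymbol\Omega,\mathbf K\boldsymbol\Omega)$ with an independent standard Gaussian $\boldsymbol\Omega$. It then makes $p\ge0$ passes. In each pass it chooses a batch of vectors, using everything seen so far, and receives their products with $\mathbf K$. It outputs one partition. Its *width* is the total number of vectors multiplied, including the columns of $\boldsymbol\Omega$. We write $\eta=\lambda/g$.

For a symmetric matrix $\mathbf A$, let $F_{\mathbf A}(\mathbf v)=2\mathbf A\mathbf v-(\mathbf v^T\mathbf A\mathbf v)\mathbf 1$. The ideal score of sample $i$ for cluster $a$ is
$$[F_{\mathbf K}(\mathbf s_a)]_i=[\mathbf K]_{ii}-\|\boldsymbol\phi_i-\boldsymbol\mu_a\|^2.$$
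Algorithm 1 guesses the part of this score due to $\widehat{\mathbf K}$ and refines the part due to $\mathbf E$. Put $\delta=\min\{1,g\eta^{3/2}/\|\widehat{\mathbf K}\|_2\}$. For each integer $0\le j\le\log_2n$, take a minimum-size $\frac\delta22^{-j/2}$-net of the ball of radius $2^{-j/2}$ in the range of $\widehat{\mathbf K}$. Let $\mathcal N$ be the union of these nets.

> **Algorithm 1.** Refinement in $p$ passes
>
> For all $(\mathbf q_1,\dots,\mathbf q_K)\in\mathcal N^K$ in parallel:
>
> 1. Set $\mathbf v_a=\mathbf 0$ for all $a$.
> 2. Form $\mathcal V$ by sending each $i$ to a maximizer of $[F_{\widehat{\mathbf K}}(\mathbf q_a)+F_{\mathbf E}(\mathbf v_a)]_i$.
> 3. Repeat $p$ times: set $\mathbf v_a=\mathbf 1_{V_a}/|V_a|$ (zero if $V_a$ is empty), compute every $\mathbf E\mathbf v_a$ in one pass, and redo step 2.
>
> Select one of the resulting partitions as in Section 2.2, with $\Delta=g\eta^2$.

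There are at most $L=(1+\log_2n)^K(5/\delta)^{rK}$ guesses, so the width is $O(pKL+K\eta^{-2}\log L)$. This is polylogarithmic in $n$ when $K$, $p$, $r$, $\eta$ and $\|\widehat{\mathbf K}\|_2/g$ are fixed. In the rest of this section, constants may depend on $K$ and $p$.

**Theorem 3.** *Fix $K$ and $p$. For sufficiently small $\eta$, Algorithm 1 has loss $O(g\,\eta^{2-2/3^{p+1}})$ with probability at least $0.9$.*

*Proof.* Call scores $\varepsilon$-accurate if those for cluster $a$ equal $F_{\mathbf K}(\mathbf s_a)+\boldsymbol\xi_a+\tau_a\mathbf 1$, with $\|\boldsymbol\xi_a\|\le\varepsilon g/\sqrt{n_a}$ and $|\tau_a|\le\varepsilon g/n_a$. Let $\mathcal V$ be formed from such scores. For $a\ne b$, put $T=S_a\cap V_b$ and $u=|T|/\min\{n_a,n_b\}$. The quantity $M$ of Lemma 1 equals $\mathbf 1_T^T(F_{\mathbf K}(\mathbf s_a)-F_{\mathbf K}(\mathbf s_b))$, so
$$\frac{g\,u^2}{4(1+u)}\le M\le2\varepsilon g(\sqrt u+u).$$
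If $\varepsilon<1/32$, this forces $u<1$ and then $u\le(32\varepsilon)^{2/3}$. Summing over pairs, the loss is $O(g\varepsilon^{4/3})$. For small $\varepsilon$, the next vectors $\mathbf v_a$ also satisfy
$$\|\mathbf v_a-\mathbf s_a\|^2=\frac{|V_a\triangle S_a|}{|V_a|\,n_a}=O(\varepsilon^{2/3}/n_a).$$

Moving an argument of norm $O(n_a^{-1/2})$ by $\kappa n_a^{-1/2}$, with $\kappa=O(1)$, changes $F_{\mathbf A}$ by an amount that adds $O(\kappa\|\mathbf A\|_2/g)$ to $\varepsilon$. For some guess, each $\mathbf q_a$ is within $\delta n_a^{-1/2}$ of the projection of $\mathbf s_a$ onto the range of $\widehat{\mathbf K}$. For this guess the successive accuracies obey
$$\varepsilon_0=O(\eta),\qquad\varepsilon_{j+1}=O(\eta\,\varepsilon_j^{1/3}+\eta^{3/2}).$$
Induction gives $\varepsilon_p=O(\eta^{\frac32(1-3^{-p-1})})$, which yields the stated loss. Selection adds at most $g\eta^2$. ∎

The matching example has $p+1$ layers of boundary points. The correct labels in each layer are determined by those in the previous one, and Gaussian noise ensures that each pass uncovers at most one more layer.

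**Theorem 4.** *Fix $K$ and $p$. There is $c>0$ such that, for sufficiently small $\eta=\lambda/g$ and infinitely many $n$, some $\widehat{\mathbf K}$ of rank $K+p-1$ and norm $O(g)$ has the following property. For every randomized $p$-pass method of width at most $c\eta n$, there is a kernel matrix $\mathbf K\succeq\widehat{\mathbf K}$, with gap at least $g$ and $\|\mathbf E\|_2\le\lambda$, on which the loss is at least $c\,g\,\eta^{2-2/3^{p+1}}$ with probability at least $0.9$.*

*Proof.* We first treat $K=2$. Put $d=p+1$. Let $\varepsilon$ be the largest number of the form $b^{-3^d}$, with $b$ a positive integer, such that $102d\varepsilon\le\eta$. Then $\varepsilon=\Theta(\eta)$. We build instances with gap at least $1/d$ and $\|\mathbf E\|_2\le102\varepsilon$, and finally multiply them by $dg$. Terms $o(\cdot)$ refer to $\varepsilon\to0$ and are uniform in $n$.

**Construction.** For $0\le j\le d$, let $u_j=\varepsilon^{1-3^{-j}}$. For $j\ge1$,
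$$\varepsilon\sqrt{u_{j-1}u_j}=u_j^2,\qquad\varepsilon=o(u_j).\tag{8}$$
We describe $\mathbf Y$ by masses in $\mathbb R^d$, with $N=m/\varepsilon$ for a large integer $m$. Layer $0$ has mass $u_0=1$ at the origin. Layer $j\ge1$ has mass $u_j$ at $\mathbf e_j$. A leaf has mass $1$ at $\frac2d\sum_j\mathbf e_j$, which is at distance $1$ from every $\mathbf e_j$. Note that $m=\Theta(\eta n)$.

Divide each layer into $m$ equal groups, and let the columns of $\mathbf J$ be their indicators scaled to unit norm. Put $\mathbf h_0=\mathbf 1\in\mathbb R^m$. Draw independent uniform $\mathbf h_1,\dots,\mathbf h_d\in\{\pm1\}^m$ and independent standard Gaussian $m\times m$ matrices $\mathbf G_1,\dots,\mathbf G_d$. Define
$$\mathbf B_j=\frac{\mathbf h_j\mathbf h_{j-1}^T}m+\frac{\mathbf G_j}{60\sqrt m},\qquad\mathbf E=20\varepsilon\,\mathbf J(3\mathbf I+\mathbf B)\mathbf J^T.$$
Here $\mathbf B$ has blocks $\mathbf B_j$ in positions $(j,j-1)$, their transposes in positions $(j-1,j)$, and zeros elsewhere. With probability at least $1-de^{-m/2}$, all $\|\mathbf G_j\|_2\le3\sqrt m$. Call such instances *valid*. They have $\|\mathbf B\|_2\le2.1$, so $\mathbf 0\preceq\mathbf E\preceq102\varepsilon\mathbf I$.

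**Good partitions reveal the last layer.** Consider a valid instance. Let a cluster $Q$ take mass $q_j$ from layer $j$ and mass $q_*$ from the leaf. By (1), the cost of a partition equals a constant plus
$$\sum_Q\frac{\frac4dq_0q_*-\sum_{j\ge1}q_j^2-\mathbf 1_Q^T\mathbf E\mathbf 1_Q/N}{|Q|}.\tag{9}$$
This is $2/d+o(1)$ for a single cluster, and at most $0$ when the leaf is separated from everything else. So the gap is at least $1/d$.

Suppose that $\{Q,Q'\}$ has loss less than $u_d^2$, which is at most $\varepsilon$. The negative terms in (9) total $O(u_1+\varepsilon)=o(1)$, so $q_0q_*=o(1)$ in both clusters. Hence one cluster, say $Q$, holds all but $o(1)$ of layer $0$, and $Q'$ holds all but $o(1)$ of the leaf. Both denominators are then $1+o(1)$. Since $u_1^2\le\varepsilon$, the negative terms are in fact $O(\varepsilon)$, and so both numerators are $O(\varepsilon)$ in absolute value.

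Define $\mathbf a_j\in[-1,1]^m$ so that $(\mathbf 1+\mathbf a_j)/2$ lists the fractions of the groups of layer $j$ that lie in $Q$. Put $\rho_j=\langle\mathbf a_j,\mathbf h_j\rangle/m$. We have $\rho_0\ge1/2$, and we claim that $\rho_j\ge1/2$ for all $j$.

Otherwise, take the first $j$ with $\rho_j<1/2$, and reassign layer $j$ so that $\mathbf a_j$ becomes $\mathbf h_j$. By (8), the effects on (9) are as follows.

- The denominators change by at most $u_j$, which contributes $O(\varepsilon u_j)=o(u_j^2)$.
- The terms $-q_j^2$ raise the sum of the numerators by at most $u_j^2$.
- The blocks $3\mathbf I$ and, if $j<d$, $\mathbf B_{j+1}$ change the numerators by $O(\varepsilon u_j)=o(u_j^2)$.
- The block $\mathbf B_j$ changes each numerator by $O(u_j^2)$ and lowers their sum by
$$20u_j^2\,\frac{(\mathbf h_j-\mathbf a_j)^T\mathbf B_j\mathbf a_{j-1}}m\ge20u_j^2\Big((1-\rho_j)\rho_{j-1}-\frac1{10}\Big)\ge3u_j^2.$$

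The cost thus falls by at least $(2-o(1))u_j^2\ge u_d^2$, a contradiction. So a loss below $u_d^2=\varepsilon^{2-2/3^d}$ requires $\rho_d\ge1/2$.

**The last layer stays hidden.** Let the width be $q$, and fix the internal randomness of the method. Run it on the unconditioned distribution, extending it arbitrarily to invalid instances with the same width. For a query $\mathbf x$, let $\mathbf x_0,\dots,\mathbf x_d$ be the blocks of $\mathbf J^T\mathbf x$. We reveal all products $\mathbf B_j\mathbf x_{j-1}$ and $\mathbf B_j^T\mathbf x_j$, which determine $\mathbf K\mathbf x$.

Count the Gaussian sketch as pass $0$. Let $\mathcal T_i$ be the transcript after pass $i$, and let $I_i$ be its mutual information with $(\mathbf h_{i+1},\dots,\mathbf h_d)$. Set $I_{-1}=0$. Fix $i$, and let $\mathbf P_j$ project onto the span of the $j$-th blocks of all queries up to pass $i$. We claim that
$$\mathbb E\|\mathbf P_j\mathbf h_j\|^2\le4(I_{i-1}+q)\qquad\text{for }j\ge i.\tag{10}$$
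For $i=0$, the expectation is at most $q$ by rotational invariance. For $i\ge1$, the projector is a function of $\mathcal T_{i-1}$. A fixed projector $\mathbf P$ of rank at most $q$ satisfies, with $\boldsymbol\omega$ standard Gaussian,
$$\mathbb E\,e^{\|\mathbf P\mathbf h_j\|^2/4}=\mathbb E\,e^{\langle\mathbf P\boldsymbol\omega,\mathbf h_j\rangle/\sqrt2}\le\mathbb E\,e^{\|\mathbf P\boldsymbol\omega\|^2/4}\le2^{q/2}.$$
Now apply the Donsker–Varadhan inequality $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\mu')+\ln\mathbb E_{\mu'}e^f$ to the joint and product laws of $(\mathbf h_j,\mathcal T_{i-1})$. This gives (10).

Next, condition on all the $\mathbf h_j$. Compare $\mathcal T_i$ with the transcript obtained when the rank-one terms are deleted from $\mathbf B_{i+1},\dots,\mathbf B_d$. The law of the latter does not depend on $\mathbf h_{i+1},\dots,\mathbf h_d$. As the $\mathbf h_j$ are independent, the expected divergence between the two laws is at least $I_i$.

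Both experiments observe adaptively chosen linear measurements of an isotropic Gaussian vector with variance $1/(3600m)$. Orthogonalize the measurements and apply the chain rule. The divergence is then $1800m$ times the expected squared norm of the difference of means, projected onto the measured subspace. In block $j$, this squared norm is at most $(\|\mathbf P_j\mathbf h_j\|^2+\|\mathbf P_{j-1}\mathbf h_{j-1}\|^2)/m$. Only blocks $j>i$ occur, so (10) yields
$$I_i\le14400\,d\,(I_{i-1}+q).$$
Hence $I_p=O(q)$.

Define $\mathbf a_d$ from the output cluster that holds the most of layer $0$. It is a function of $\mathcal T_p$. If $\mathbf h_d$ were independent of $\mathcal T_p$, Hoeffding's inequality would give $\Pr[\rho_d\ge1/2]\le e^{-m/8}$. The Donsker–Varadhan inequality, applied to $m/8$ times the indicator of this event, therefore gives
$$\Pr[\rho_d\ge1/2]\le8(I_p+\ln2)/m.$$
This is below $0.05$ when $q\le c\eta n$ and $m$ is large. Conditioning on validity and averaging produces the required instance.

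**More clusters.** For $K>2$, add $K-2$ single samples whose columns in $\mathbf Y$ have norm $10$ and lie on new axes, and pad $\mathbf E$ with zeros. Failing to isolate one of them costs at least $50$ under $\widehat{\mathbf K}$. All the other samples in one cluster cost at most $3$, and $\mathbf E$ changes differences of costs by $O(\varepsilon)$. So the optimal partitions for $K-1$ and $K$ clusters isolate these samples, as does every partition of small loss. The preceding argument applies unchanged. ∎

## 6. Conclusions

Under a cost gap, the linear bound of [1] improves to a four-thirds power once a list of candidates can be compared. For $r\ge K$ and errors no larger than the gap, no further improvement is possible beyond an absolute constant. A Gaussian sketch and a fixed number $p$ of further passes raise the exponent of the spectral error to $2-2/3^{p+1}$, which always stays below $2$.

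The upper bounds use lists that are exponential in $Kr$, so they describe what a linearization retains and are not fast algorithms. The examples are general Gram matrices, and the error in Theorem 4 has high rank, so that theorem concerns the spectral norm only.
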